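\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Exact Rational Polyhedral Formulations for Integer Hulls of\\ Second-Order Conic and Convex Polynomial Sets\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
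A bounded second-order conic set with integral data has a compact rational polyhedral relaxation with the same integer points, but such a relaxation generally leaves an integrality gap. In this paper, we show that the gap can be removed entirely in every fixed dimension. Given a bounded set defined by any number of second-order cone constraints and convex polynomial inequalities, we compute in polynomial time a rational polyhedron whose projection is exactly the integer hull of the set. In particular, the integer hull of a ball of radius $R$ in $\R^N$, $N\ge2$, which has $\Theta(R^{N(N-1)/(N+1)})$ vertices, has a linear extended formulation of size $(\log R)^{O(1)}$. As an application, we approximate mixed-integer hulls in fixed dimension to accuracy $\epsilon$ by linear formulations of size polynomial in the input length and $\log\epsilon^{-1}$.
\end{abstract}

\section{Introduction}

Ben-Tal and Nemirovski \cite{BN} discovered that $O(N\log\epsilon^{-1})$ additional variables and linear inequalities suffice to describe the second-order cone
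\[
L^N:=\{x\in\R^N:\ \|(x_1,\dots,x_{N-1})\|_2\le x_N\}
\]
to accuracy $\epsilon$. Kocuk \cite{Kocuk} made this construction rational, so that the theory of integer linear programming could be applied to conic sets. In particular, he replaced an intersection of balls by a compact rational polyhedral set with the same integer points, and used it to bound the integrality gap. Kocuk and Mor\'an \cite{KM} later showed that bounds obtained from polyhedral approximations can be arbitrarily weak. This raises the question of whether there is a compact rational formulation with no gap at all, that is, one that projects onto the integer hull.

For linear constraints in fixed dimension, the answer is classical. The integer hull has polynomially many vertices \cite{HL,CHKM} and can be computed in polynomial time \cite{Hartmann}; see \cite{HOW} for the mixed-integer case. The vertex bound fails as soon as one constraint is quadratic. For $N\ge 2$, the integer hull of the ball of radius $R$ around the origin has $\Theta(R^{N(N-1)/(N+1)})$ vertices and facets \cite{BL}, which is exponential in the input length.

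Neither efficient optimization nor low dimension settles the question by itself. Khachiyan and Porkolab \cite{KP} extended Lenstra's algorithm \cite{Lenstra} to convex semialgebraic sets. By a recent theorem of Kolman, Kore\v{c}ek and Tiwary \cite{KKT}, it follows that the support function of the integer hull is the \emph{difference} of the values of two compact linear programs. However, the same is true of the perfect matching polytope, which has no compact extended formulation \cite{Rothvoss}. In low dimension, Kwan, Sauermann and Zhao \cite{KSZ} showed that random polytopes with $n$ vertices on a sphere have extension complexity $\Theta(\sqrt n)$. Some lattice $n$-gons with coordinates $O(n^2)$ also require $n^{1/2-o(1)}$ inequalities \cite{FRT}. Formulations of size polylogarithmic in $n$ are known for very symmetric polytopes, such as regular polygons \cite{BN,FRT} and cyclic polytopes on consecutive integers \cite{BFMP}. To the best of our knowledge, no such bound has appeared for integer hulls of balls in arbitrary fixed dimension.

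In this paper, we answer the question for all sets of the form
\begin{equation}\label{eq:S}
\cS:=\big\{x\in[-R,R]^N:\ q_i(x)\le0,\ i\in I,\quad \|A_jx+a_j\|_2\le z_j(x),\ j\in J\big\}.
\end{equation}
Here, $R\in\Z_{++}$, the $q_i$ are polynomials that are convex on $\R^N$, the $z_j$ are affine functions, and all coefficients are integers. We denote by $s$ the encoding length of \eqref{eq:S}, with numbers written in binary and degrees in unary.

\begin{theorem}\label{thm:main}
Let $N$ be fixed. Given \eqref{eq:S}, one can compute in time polynomial in $s$ a rational system $Ex+Fy\ge h$ such that
\[
\conv(\cS\cap\Z^N)=\{x\in\R^N:\ \exists y:\ Ex+Fy\ge h\}.
\]
\end{theorem}

The proof has three steps.
\begin{itemize}
\item In Section~\ref{sec:cells}, we split the integer points into residue classes and construct polynomially many partitions of each class. Every sublevel set of the slack of every valid inequality is approximated by a single cell of one of these partitions.
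\item In Section~\ref{sec:cert}, we construct linear certificates that compare a binary name with a reference name. They also show that quantities computed from the two names are close when the names are close. The constraints do not depend on the reference name, so they serve exponentially many cells at once.
\item In Section~\ref{sec:exact}, we follow a valid inequality through a chain of shrinking cells. The error at each scale is paid for by slack gained at the previous scale, which makes the formulation exact.
\end{itemize}
Section~\ref{sec:app} gives applications to intersections of balls and to mixed-integer sets, and discusses the limits of the result.

\section{First Step: Approximating Sublevel Sets by Cells}\label{sec:cells}

This section contains the geometric part of the proof. We normalize the constraints and state the result in Section~\ref{sec:normal}, establish three lemmas in Section~\ref{sec:prelim}, and construct the cells in Section~\ref{sec:proofcells}.

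Throughout the paper, $N$ is fixed. We call a quantity \emph{polynomial}, and write $\poly$ for it, if it is bounded by a polynomial in $s$ that depends only on $N$. We use the following known results.

\begin{fact}[\cite{KP}]\label{fact:KP}
Given a convex subset of $\R^N$ described by polynomial inequalities with integer coefficients, one can find an integer point in it, or decide that there is none, in time polynomial in the number of inequalities, their degrees and the bit length of their coefficients.
\end{fact}
By bisection and a change of variables, one can then optimize a linear function over the points of a rational grid in such a set, provided that the set lies in a given box.

\begin{fact}[\cite{Doignon}]\label{fact:Doignon}
If finitely many convex sets in $\R^N$ have no common integer point, then some subfamily of at most $2^N$ of them has none.
\end{fact}

\begin{fact}[\cite{John}]\label{fact:John}
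For every nonempty compact convex set $\cB\subseteq\R^N$, there are a point $c$ and an origin-centered ellipsoid $\mathcal E$ of the same dimension as $\cB$ such that $c+\mathcal E\subseteq\cB\subseteq c+N\mathcal E$.
\end{fact}

\subsection{Normalizing the Constraints}\label{sec:normal}

Let $f$ be an affine function that is nonnegative on $\cS\cap\Z^N$. Intersect each constraint with $\{x\in[-R,R]^N:f(x)<0\}$ and apply Fact~\ref{fact:Doignon}. This shows that $f$ is already nonnegative on the integer points of the box that satisfy some $2^N$ or fewer of the constraints. Hence, $\conv(\cS\cap\Z^N)$ is the intersection of the integer hulls of polynomially many subsystems, and we may assume that $|I|+|J|\le2^N$.

At a feasible integer point, each $z_j$ either vanishes or satisfies $2^{k_j}\le z_j\le2^{k_j+1}$ for an integer $0\le k_j\le\poly$. Fix one alternative for each $j\in J$. There are polynomially many ways to do so. In the first alternative, replace the cone constraint by the convex polynomial inequality $\|A_jx+a_j\|_2^2+z_j(x)^2\le0$. In the second, add the two linear bounds on $z_j$. We also regard the bounds $-R\le x_i\le R$ as polynomial inequalities. Let $g_1,\dots,g_m$, where $m=O(1)$, be the functions
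\[
q(x)-\frac12\qquad\text{and}\qquad \frac{\|A_jx+a_j\|_2^2}{z_j(x)}-z_j(x)-2^{-k_j-2},
\]
one for each polynomial inequality $q\le0$ and one for each remaining cone constraint. They are smooth and convex on the polytope
\[
\Omega:=\{x\in[-R-1,R+1]^N:\ 2^{k_j-1}\le z_j(x)\le2^{k_j+2}\text{ for the remaining }j\}.
\]
We define
\[
\cK:=\{x\in\Omega:\ g_i(x)\le0,\ i=1,\dots,m\}.
\]
As in \cite[Section 5]{Kocuk}, the relaxation is too small to admit new integer points. For a cone constraint, an integer violation gives $(\|A_jx+a_j\|_2^2-z_j^2)/z_j\ge2^{-k_j-1}$. Therefore, $\cS\cap\Z^N$ is the union of the sets $\cK\cap\Z^N$ over all choices of alternatives. The construction also gives the following properties:
\begin{enumerate}
\item[(K1)] The inequalities $g_i(x)\le0$ with $g_i$ affine imply $x\in\Omega$.
\item[(K2)] Every $c\in\conv(\cK\cap\Z^N)$ satisfies $g_i(c)\le-2^{-\poly}$ for all $i$, and is the center of a ball of radius $2^{-\poly}$ in $\Omega$. The functions $g_i$ and their Hessians are bounded by $2^{\poly}$ on $\Omega$.
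\end{enumerate}

A \emph{cell system} for a finite set $\cX\subseteq\Z^N$ consists of a list of polynomially many \emph{types} $\tau$ and a polynomial-time algorithm that assigns a rational linear system $P_\tau(x)$ to each type $\tau$ and each $x\in\cX$. We require that $x$ satisfies $P_\tau(x)$, and that $P_\tau(x')=P_\tau(x)$ for every $x'\in\cX$ satisfying $P_\tau(x)$. The set of these $x'$ is a \emph{cell} of type $\tau$, and the binary encoding of $P_\tau(x)$ is its \emph{name}. The cells of each type partition $\cX$. We pad all names to the same polynomial length.

We can now state the result of this section.

\begin{proposition}\label{prop:cells}
There are polynomial integers $p,C\ge1$ with the following property. For every $r\in\{0,\dots,p-1\}^N$, one can construct in polynomial time a cell system for $\cX:=\cK\cap(r+p\Z^N)$ such that, if $f$ is affine and nonnegative on $\cK\cap\Z^N$, $T>0$ and $\{x\in\cX:f(x)\le T\}\ne\emptyset$, then some cell $\cY$ satisfies
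\begin{equation}\label{eq:sandwich}
\{x\in\cX:\ f(x)\le T\}\subseteq\cY\subseteq\{x\in\cX:\ f(x)\le CT\}.
\end{equation}
\end{proposition}

Its proof is given in Section~\ref{sec:proofcells}.

\subsection{Preliminary Results}\label{sec:prelim}

For $g\in\{g_1,\dots,g_m\}$ and $x,y\in\Omega$, let
\[
\ell_y(x):=g(y)+\nabla g(y)^T(x-y)\quad\text{and}\quad\Delta(x,y):=g(x)-\ell_y(x).
\]
The function $\Delta$ is nonnegative and convex in its first argument. The next lemma says that it behaves like a distance. Estimates of this kind are familiar for convex hypersurfaces of finite type \cite{BNW}.

\begin{lemma}\label{lem:quasi}
There is a polynomial integer $\kappa\ge1$ such that the following hold for all $x,y,c\in\Omega$.
\begin{enumerate}
\item[(a)] $\Delta(x,y)\le\kappa\big(\Delta(x,c)+\Delta(y,c)\big)$. In particular, $\Delta(x,y)\le\kappa\Delta(y,x)$.
\item[(b)] If $y=c-\epsilon(x-c)$ with $0<\epsilon\le1/\kappa$, then $\Delta(y,c)\le\epsilon\Delta(x,c)$.
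\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(t):=g(y+t(x-y))$, $H:=\max_{[0,1]}\varphi''$, $\alpha:=512s^2$ and $\kappa:=4\alpha^3$. We claim that $\varphi''\ge H/\alpha$ on a subinterval of $[0,1]$ of length $1/\alpha$. For a polynomial $g$, this follows from Markov's inequality $|\varphi'''|\le2s^2H$. For a cone constraint, polynomial division shows that $\varphi''$ is a constant multiple of $z_j^{-3}$, and $z_j$ varies by a factor of at most $8$ on $\Omega$.

For (a), we have $\Delta(x,y)=\int_0^1(1-t)\varphi''(t)\,dt\le H/2$. On the other hand, since $\Delta(\frac{x+y}2,c)\ge0$,
\[
\Delta(x,c)+\Delta(y,c)\ge g(x)+g(y)-2g\Big(\frac{x+y}2\Big)=\int_0^1\min\{t,1-t\}\varphi''(t)\,dt\ge\frac{H}{2\alpha^3}.
\]
The second assertion of (a) is the case $c=x$.

For (b), the point $c$ corresponds to $t_0=\epsilon/(1+\epsilon)\le1/(2\alpha)$. Thus,
\[
\Delta(y,c)=\int_0^{t_0}t\varphi''(t)\,dt\le\frac{\epsilon^2H}2\quad\text{and}\quad\Delta(x,c)=\int_{t_0}^1(1-t)\varphi''(t)\,dt\ge\frac H{8\alpha^3},
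\]
which gives $\Delta(y,c)\le\kappa\epsilon^2\Delta(x,c)$.
\end{proof}

The second lemma lets us select a point of a convex body from one of polynomially many grids, however thin and tilted the body is.

\begin{lemma}\label{lem:grid}
Let $b,\Lambda\in\Z_{++}$, and let $\cB\subseteq\R^N$ be a compact convex set of diameter at most $2^b$ that contains a ball of radius $2^{-b}$. Then, there are a grid
\begin{equation}\label{eq:grid}
\Gamma=\prod_{i=1}^N2^{e_i}(r_i+4N^2\Lambda\,\Z),\qquad e_i,r_i\in\Z,\quad|e_i|\le b+2N,\quad0\le r_i<4N^2\Lambda,
\end{equation}
and a point $\gamma\in\Gamma\cap\cB$ such that $\Gamma\cap(\gamma+\Lambda(\cB-\cB))=\{\gamma\}$.
\end{lemma}
\begin{proof}
Take $c$ and $\mathcal E$ from Fact~\ref{fact:John}, and write $\mathcal E=\{Wu:\|u\|_2\le1\}$, where $W$ is lower triangular with positive diagonal. The entries $W_{ii}$ lie between the extreme singular values of $W$, hence in $[2^{-b}/N,2^b]$. Choose $e_i$ with $W_{ii}/(2N)<2^{e_i}\le W_{ii}/N$. We can successively choose $u_1,\dots,u_N\in[0,1/N]$ so that $\gamma:=c+Wu\in\cB$ has $\gamma_i\in2^{e_i}\Z$ for all $i$. This determines the residues $r_i$.

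A nonzero vector $w\in\Lambda(\cB-\cB)$ equals $Wu'$ with $\|u'\|_2\le2N\Lambda$. If $i$ is the first index with $u_i'\ne0$, then $0<|w_i|=W_{ii}|u'_i|<4N^2\Lambda2^{e_i}$. Hence, $\gamma+w\notin\Gamma$.
\end{proof}

The third lemma is the reason for passing to residue classes.

\begin{lemma}\label{lem:round}
Let $p>N$, let $f$ be affine and nonnegative on $\cK\cap\Z^N$, and let $\emptyset\ne\cY\subseteq\cK\cap(r+p\Z^N)$. Then,
\[
f(y)\ge-\frac N{p-N}\max_{\cY}f\qquad\text{for all }y\in\cK\cap\aff\cY.
\]
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_h\in\cY$ be an affine basis of $\aff\cY$, and let $\mu:=N/p$. Write $(1-\mu)(y-v_0)=\sum_{i=1}^h\alpha_i(v_i-v_0)$, and choose $\beta_i\in[0,1/p)$ with $\alpha_i+\beta_i\in\frac1p\Z$. Since $v_i-v_0\in p\Z^N$, the point
\[
w:=v_0+\sum_{i=1}^h(\alpha_i+\beta_i)(v_i-v_0)=(1-\mu)y+\Big(\mu-\sum_{i=1}^h\beta_i\Big)v_0+\sum_{i=1}^h\beta_iv_i
\]
is integral. It is also a convex combination of points of $\cK$. Therefore, $0\le f(w)\le(1-\mu)f(y)+\mu\max_\cY f$.
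\end{proof}

\subsection{Proof of Proposition \ref{prop:cells}}\label{sec:proofcells}

The cells will be intersections of caps, one for each constraint. Grouping caps into a few well-separated families is also an ingredient of \cite{KSZ}, where it is done on a sphere.

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Let us set
\begin{gather*}
C_1:=(\kappa+1)(N+2),\qquad C_2:=\kappa(C_1+\kappa),\qquad C_3:=2\kappa^2C_1,\qquad\Lambda:=\kappa(C_3+\kappa),\\
\epsilon:=1/(2C_1+4C_2),\qquad p:=N+2N/\epsilon,\qquad C:=4/\epsilon.
\end{gather*}

\emph{The cell system.} Consider one function $g=g_i$, a power of two $\delta$ and a grid $\Gamma$. Call $\gamma\in\Gamma\cap\Omega$ \emph{isolated} if it is the only point of $\Gamma$ in $\{y\in\Omega:\Delta(y,\gamma)\le C_3\delta\}$. The \emph{cap} of an isolated point $\gamma$ is $\{x\in\cK:\ell_\gamma(x)\ge-C_1\delta\}$. Since $\ell_\gamma\le g\le0$ on $\cK$, every point $x$ of the cap satisfies
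\begin{equation}\label{eq:incap}
g(x)\ge-C_1\delta,\qquad\Delta(x,\gamma)\le C_1\delta,\qquad\Delta(\gamma,x)\le\kappa C_1\delta.
\end{equation}
For such an $x$, suppose that $\gamma'\in\Gamma\cap\Omega$ satisfies $\Delta(\gamma',x)\le\kappa C_1\delta$. Lemma~\ref{lem:quasi}(a) gives $\Delta(\gamma',\gamma)\le C_3\delta$, so $\gamma'=\gamma$. Consequently, the caps of distinct isolated points are disjoint. Moreover, given $x$, we can find its cap or decide that it has none. We search for such a $\gamma'$, test whether it is isolated, and test whether $\ell_{\gamma'}(x)\ge-C_1\delta$. The first two tasks concern grid points in convex sets, so Fact~\ref{fact:KP} applies.

A type $\tau$ is a choice of $(\delta,\Gamma)$ for each of the $m$ functions, with $|\log_2\delta|\le b$ and $\Gamma$ as in \eqref{eq:grid}, for a sufficiently large polynomial $b$. If $x\in\cX$ lies in a cap for every function, then $P_\tau(x)$ consists of the $m$ linear inequalities defining these caps. Otherwise, $P_\tau(x)$ describes the single point $x$. This is a cell system.

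\emph{Choice of the cell.} Let $\cZ:=\{x\in\cX:f(x)\le T\}$. By Fact~\ref{fact:John}, there is $c\in\conv\cZ$ such that $c-(x-c)/N\in\conv\cZ$ for all $x\in\cZ$. For each function $g$, choose the power of two $\delta$ with $\delta/2<-g(c)\le\delta$, and let
\[
\cB:=\{y\in\Omega:\ \Delta(y,c)\le\delta\}.
\]
By (K2), we can fix $b$ in advance so that $|\log_2\delta|\le b$ and Lemma~\ref{lem:grid} applies to $\cB$. Let $\Gamma$ and $\gamma$ be given by that lemma. We have $\Delta(\gamma,c)\le\delta$ and $\Delta(c,\gamma)\le\kappa\delta$.

We claim that $\gamma$ is isolated. If $\Delta(y,\gamma)\le C_3\delta$, then $\Delta(y,c)\le\Lambda\delta$ by Lemma~\ref{lem:quasi}(a). By convexity, $y\in c+\Lambda(\cB-c)$. This set also contains $\gamma$, so $y-\gamma\in\Lambda(\cB-\cB)$, and the claim follows. Let $\cY$ be the intersection of $\cX$ with the $m$ caps obtained in this way.

\emph{The first inclusion.} Let $x\in\cZ$ and $x':=c-(x-c)/N\in\cK$. For each function $g$, we have $\ell_c(x')\le g(x')\le0$, and so
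\[
0\ge g(x)\ge\ell_c(x)=(N+1)g(c)-N\ell_c(x')\ge-(N+1)\delta.
\]
Hence, $\Delta(x,c)\le(N+1)\delta$ and $\Delta(x,\gamma)\le\kappa(N+2)\delta$. It follows that $\ell_\gamma(x)=g(x)-\Delta(x,\gamma)\ge-C_1\delta$. Thus, $\cZ\subseteq\cY$. In particular, $\cY$ is nonempty and is a cell.

\emph{The second inclusion.} Let $x$ maximize $f$ over $\cY$, and let $y:=c-\epsilon(x-c)\in\aff\cY$. For each function $g$, \eqref{eq:incap} and Lemma~\ref{lem:quasi}(a) give $\Delta(x,c)\le C_2\delta$. We claim that
\begin{align*}
g(y)&=(1+\epsilon)g(c)-\epsilon\big(g(x)-\Delta(x,c)\big)+\Delta(y,c)\\
&\le-\delta/2+\epsilon(C_1+C_2)\delta+\epsilon C_2\delta=0.
\end{align*}
For affine $g$, this holds because $\Delta$ vanishes on all of $\R^N\times\R^N$. Then, $y\in\Omega$ by (K1), and the claim for the other functions follows from Lemma~\ref{lem:quasi}(b). Hence, $y\in\cK\cap\aff\cY$. By Lemma~\ref{lem:round},
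\[
-\frac\epsilon2f(x)\le f(y)=(1+\epsilon)f(c)-\epsilon f(x)\le2T-\epsilon f(x),
\]
so $f(x)\le CT$.
\end{proof}

\section{Second Step: Linear Certificates for Comparing Names}\label{sec:cert}

A type can have exponentially many cells, so our formulation will refer to a cell only through the bits of its name. This section develops the tools for doing so. We fix the notion of certificate in Section~\ref{sec:rlt}, compare names in Section~\ref{sec:hash}, and treat functions of names in Section~\ref{sec:functions}.

\subsection{Certificates and Their Linearization}\label{sec:rlt}

We use the reformulation-linearization technique of Sherali and Adams \cite{SA}. In addition to $x$, we introduce real variables and \emph{bits}, and we reduce all polynomials modulo $b^2=b$ for every bit $b$. Each new variable has an intended value at each $x\in\cX$. We maintain a \emph{list} of rational polynomials, containing $1$, that are nonnegative at the intended values for all $x\in\cX$. Adding an equation means adding a polynomial together with its negative. The list will be written down in polynomial time.

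We write $F\succeq_kG$ if $F-G$ is a nonnegative real combination of products of at most $k$ members of the list. The \emph{level-$k$ relaxation} requires each such product to be nonnegative, after every monomial other than $1,x_1,\dots,x_N$ is replaced by a new variable. For fixed $k$, this is a rational linear system computable in polynomial time. Its projection onto $x$ contains $\cX$, and every affine function $f(x)\succeq_k0$ is nonnegative on that projection.

Any number of relations can be added or chained without increasing $k$. Multiplying a relation by a polynomial $H\succeq_{k'}0$ increases $k$ by at most $k'$. Below, multiplications are nested only a bounded number of times, and all inductions use addition alone. We therefore write $\succeq$ for $\succeq_k$ with an absolute constant $k$. An equation may be multiplied by any difference of two polynomials that are $\succeq0$. We also use
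\begin{equation}\label{eq:product}
\pm F\preceq F'\ \text{ and }\ \pm H\preceq H'\quad\Longrightarrow\quad\pm FH\preceq F'H',
\end{equation}
which follows from $2(F'H'-FH)=(F'-F)(H'+H)+(F'+F)(H'-H)$.

The indicator polynomial of a condition on bits is denoted by $[\,\cdot\,]$. A \emph{window} is a set of $O(\log s)$ bits, together with specified relations that their intended values satisfy. To add a window, we put the indicator of each assignment of its bits on the list. For an assignment that violates the relations, we also add the negative of its indicator. Expanding a function in these indicators gives the \emph{local rule}: a function of the bits of a window is $\succeq0$ if it is nonnegative on all assignments that satisfy the relations. Every single bit is added as a window.

\subsection{Comparing a Name with a Reference}\label{sec:hash}

Let $b_1,\dots,b_n$ be bits, where $n$ is polynomial. For a reference string $\sigma\in\{0,1\}^n$, we put
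\[
e_a:=[b_a\ne\sigma_a]\quad\text{and}\quad d(b,\sigma):=\sum_{a=1}^ne_a.
\]
The exact indicator of $b=\sigma$ has degree $n$. We replace it by the probability that $b$ and $\sigma$ have the same hash value. The hash must be designed so that its small collision probability has a certificate. The analysis uses a random walk that can backtrack, an idea from noisy binary search \cite{FRPU}.

\begin{lemma}\label{lem:hash}
Let $\eta\in(0,1)$ with $1/\eta$ polynomial. In polynomial time, one can add bits and windows so that, for every $\sigma\in\{0,1\}^n$, there are polynomials $K_0=1,K_1,\dots,K_n$ with
\[
0\preceq K_t\preceq1,\qquad K_{t-1}-K_t\preceq K_{t-1}e_t,\qquad K_te_a\preceq\eta e_a\qquad(1\le a\le t\le n).
\]
\end{lemma}
\begin{proof}
\emph{The hash.} Let $\mathbb F$ be the field with $256$ elements. Take a complete binary tree of height $l:=\lceil\log_2(n+1)\rceil$, with its leaves at height $0$, and let $\nu:=\max\{2l,\lceil\log_2\eta^{-1}\rceil\}=O(\log s)$. A \emph{seed} is a sequence $\omega=(\omega_0,\dots,\omega_{\nu-1})\in(\mathbb F^2)^\nu$. There are polynomially many seeds.

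For each $t$ and $\omega$, consider the following run. The first $t$ leaves contain $b_1,\dots,b_t\in\{0,1\}\subseteq\mathbb F$, and all other nodes initially contain $0$. In round $u=0,\dots,\nu-1$, every internal node whose height has the parity of $u$ adds to its content the inner product of $\omega_u$ with the pair of contents of its children. The result of each update is stored in a \emph{register} of eight new bits. For a given $t$, seeds that agree in $\omega_0,\dots,\omega_u$ share the registers of rounds $0,\dots,u$.

Let $h_{\omega,t}$ be the sequence of contents of the root after each round, with $h_{\omega,0}=0$. Let $h^*_{\omega,t}$ be its value in the run on $\sigma$. We define $K_{\omega,t}:=[h_{\omega,t}=h^*_{\omega,t}]$ and let $K_t$ be the average of $K_{\omega,t}$ over all seeds.

The run is linear in the leaves, so $h_{\omega,t}-h_{\omega,t-1}$ equals $b_t$ times a known vector. We add the window $(h_{\omega,t-1},h_{\omega,t},b_t)$ with this relation. The first two assertions follow from the local rule by averaging.

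\emph{The walk.} Fix $a\le t$ and suppose that $b_a\ne\sigma_a$. Call a node \emph{wrong} if its content differs from that in the run on $\sigma$ with the same seed. The \emph{family} of a node consists of the node and its children. We move a token, starting at leaf $a$, so that the following holds before each round $u$: the token is at a node $v$ whose height has the parity of $u$, and the family of $v$ has a wrong member.

If $v$ is wrong after round $u$, the token moves to its parent, or \emph{stops} if $v$ is the root. Otherwise, $v$ has a wrong child. Indeed, its children are not updated in this round, and if none were wrong, then $v$ would have been wrong and would have remained so. The token then moves down to the leftmost wrong child. Both moves preserve the invariant.

Given the contents of the family before round $u$, a downward move occurs for at most a $1/256$ fraction of the choices of $\omega_u$. This is because it requires an affine function of $\omega_u$ that is not identically zero to vanish.

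\emph{The certificate.} For each $t$, each seed and each walk of at most $\nu$ steps from a leaf, we add one window. It contains $h_{\omega,t}$ and, for each round, the contents of the family of the current node before and after that round. Its relations are the corresponding update rules. These are polynomially many windows of $O(\nu)$ bits, and they do not depend on $\sigma$.

A \emph{history} $\pi$ of length $u$ specifies $\omega_0,\dots,\omega_{u-1}$, the condition $b_a\ne\sigma_a$, and mutually consistent values, obeying the update rule, for the family of the token before and after each of these rounds. Let $[\pi]$ be the indicator of these values, and let $\mathrm{down}(\pi)$ be the number of downward moves. Let $\cH_u$ be the set of histories of length $u$ in which the token has not stopped, and put
\[
V_u:=256^{-2u}\sum_{\pi\in\cH_u}256^{\,\mathrm{down}(\pi)}[\pi].
\]
Then, $V_0=e_a$. Split each $[\pi]$, $\pi\in\cH_u$, according to the contents of the family of the token before round $u$. These registers do not depend on $\omega_u$. Each resulting indicator has one extension for each $\omega_u$, and is $\succeq$ the indicator of that extension. Averaged over $\omega_u$, its weight is multiplied by at most $1+255/256$. Hence, $V_{u+1}\preceq2V_u$ and $V_\nu\preceq2^\nu e_a$.

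Now fix a seed $\omega$ and a history $\pi\in\cH_u$ that agrees with it. If the token stops, then the root is wrong and $K_{\omega,t}=0$. Thus, the local rule gives $K_{\omega,t}[\pi]\preceq\sum_{\pi'}K_{\omega,t}[\pi']$, where $\pi'\in\cH_{u+1}$ ranges over the extensions of $\pi$ that agree with $\omega$. We chain these relations, use $K_{\omega,t}[\pi]\preceq[\pi]$ at the end, and average over $\omega$. This yields
\[
K_te_a\preceq256^{-2\nu}\sum_{\pi\in\cH_\nu}[\pi].
\]
The height of the token never exceeds $l$, so every $\pi\in\cH_\nu$ has $\mathrm{down}(\pi)\ge(\nu-l)/2\ge\nu/4$. We conclude that $K_te_a\preceq4^{-\nu}V_\nu\preceq2^{-\nu}e_a\preceq\eta e_a$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\eta\in(0,1)$ with $1/\eta$ polynomial. In polynomial time, one can extend the list so that, for every $\sigma\in\{0,1\}^n$, there are polynomials $K$ and $\bar K=1-K$ with
\[
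K\succeq0,\qquad\bar K\succeq0,\qquad\bar K\preceq d(b,\sigma),\qquad K\,d(b,\sigma)\preceq\eta\bar K.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hash} with $\eta':=\eta/(2n)$, and let $K:=K_n$ and $d:=d(b,\sigma)$. Summing its relations gives $\bar K\preceq\sum_tK_{t-1}e_t\preceq d$ and $Kd\preceq\eta'd$. Also, $d=Kd+\bar Kd\preceq d/2+n\bar K$. Hence, $d\preceq2n\bar K$ and $Kd\preceq\eta\bar K$.
\end{proof}

\subsection{Functions Computed from a Name}\label{sec:functions}

We next bound the change of a function of a name by the Hamming distance. Certificates of this kind are known for Boolean formulas \cite{Hrubes12,GJW}, and for circuits if the constant is allowed to be very large \cite{Hrubes20}. We need a polynomial constant for circuits. The obstacle is that a gate-by-gate bound can double in each layer. The same obstacle is overcome with error-correcting codes in the analysis of no-signaling proofs \cite{KRR}, and Lemma~\ref{lem:hash} plays that role here.

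\begin{lemma}\label{lem:lip}
Let $G:\{0,1\}^n\to\mathbb Q\cap[-2,2]$ be computable in time polynomial in $s$. In polynomial time, one can extend the list and construct a polynomial $\widehat G$ with intended value $G(b)$ such that
\[
\pm\big(\widehat G-G(\sigma)\big)\preceq\poly\cdot d(b,\sigma)\qquad\text{for all }\sigma\in\{0,1\}^n.
\]
\end{lemma}
\begin{proof}
After an affine change, we may assume that $G$ takes values in $[0,1]$. For a polynomial $l$, we can write $G=2^{-l}(u_0+u_1/u_2)$ with integers $0\le u_0\le2^l$ and $0\le u_1<u_2\le2^l$ computable in polynomial time. Construct a Boolean circuit of fan-in at most two that has a separate output wire for each binary digit of $u_0,u_1,u_2$. Represent its wires, in topological order, by bits $b_1,\dots,b_w$, of which the first $n$ are the inputs. Add a window for each gate. Extend $\sigma$ by the values of the wires on input $\sigma$, and apply Lemma~\ref{lem:hash} to all $w$ wires with $\eta:=1/(6w^2)$.

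Let $d:=\sum_{t\le n}e_t$ and $e:=\sum_{t\le w}e_t$. For an input $t$, we have $K_{t-1}-K_t\preceq e_t$. For a gate $t$ whose inputs are among $a,a'<t$, the local rule gives $e_t\preceq e_a+e_{a'}$, so
\[
K_{t-1}-K_t\preceq K_{t-1}(e_a+e_{a'})\preceq2\eta e.
\]
Summing over $t$ gives $1-K_w\preceq d+2w\eta e$. Therefore,
\[
e=K_we+(1-K_w)e\preceq\eta e+w(1-K_w)\preceq wd+e/2,
\]
and so $e\preceq2wd$.

Regard each $u_i$ as a linear polynomial in the wires, and let a star denote the value on input $\sigma$. Then, $\pm(u_i-u_i^*)\preceq2^le$. Add a real variable $\vartheta$ with the constraints $0\le\vartheta\le1$ and $u_2\vartheta=u_1$. Modulo this equation,
\[
u_2^*(\vartheta-\vartheta^*)=(u_1-u_1^*)-\vartheta(u_2-u_2^*).
\]
Since $u_2^*\ge1$, \eqref{eq:product} gives $\pm(\vartheta-\vartheta^*)\preceq2^{l+1}e$. Thus, $\widehat G:=2^{-l}(u_0+\vartheta)$ satisfies $\pm(\widehat G-G(\sigma))\preceq3e\preceq6wd$.
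\end{proof}

Certificates are polynomial identities, so the lemma remains true if some input bits are the same variable.

\section{Third Step: An Exact Formulation from a Cell System}\label{sec:exact}

In this section, we turn the rough approximation \eqref{eq:sandwich} into an exact formulation.

\begin{proposition}\label{prop:exact}
Let $\emptyset\ne\cX\subseteq\Z^N\cap[-R,R]^N$ have a cell system, and let $C\ge1$ be a polynomial integer. Suppose that linear optimization over the intersection of $\cX$ with a given rational polyhedron takes polynomial time. Then, one can compute in polynomial time a rational linear system whose projection $\cQ\subseteq\R^N$ contains $\cX$ and has the following property. Let $f$ be affine and nonnegative on $\cX$, and suppose that a cell satisfying \eqref{eq:sandwich} exists for every $T>0$ with $T\ge\min_\cX f$. Then, $f$ is nonnegative on $\cQ$.
\end{proposition}

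We describe the system in Section~\ref{sec:formulation}, prove the proposition in Section~\ref{sec:proofexact}, and deduce Theorem~\ref{thm:main} in Section~\ref{sec:proofmain}.

\subsection{The Formulation}\label{sec:formulation}

For a string $\sigma$, let $\cY_\sigma$ be the set of points of $\cX$ that satisfy the system encoded by $\sigma$. It is empty if $\sigma$ encodes no system. We add a type $\tau_0$ whose only cell is $\cX$, with name $\sigma_0$.

We first equip each nonempty $\cY_\sigma$ with a \emph{frame}. This is an affine basis $v_0,\dots,v_h\in\cY_\sigma$ of $\aff\cY_\sigma$ in which all points of $\cY_\sigma$ have barycentric coordinates in $[-2,2]$. It can be computed from $\sigma$ in polynomial time by a standard exchange procedure \cite{Lenstra,AK}. We grow an affine basis by optimizing the linear forms that define its current affine hull. Then, as long as some point has its $i$-th barycentric coordinate outside $[-2,2]$, we replace $v_i$ by that point. Each exchange more than doubles the volume of a lattice simplex in $[-R,R]^N$, so there are $O(\log 2R)$ exchanges.

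For $h<i\le N$, we put $v_i:=v_0$ and give it coordinate zero. We write $v_i(\sigma)$ for the frame and $\xi(\sigma,x)\in[-2,2]^{N+1}$ for the coordinates of $x\in\cY_\sigma$. Let us set
\[
B:=2(N+1)C\quad\text{and}\quad\rho:=\frac1{4(B+1)},
\]
and subdivide $[-2,2]^{N+1}$ into a family $\cU$ of closed cubes of side $\rho/B$. Note that $|\cU|$ is polynomial. For $U\in\cU$, the set
\[
\cY_{\sigma,U}:=\{x\in\cY_\sigma:\ \xi(\sigma,x)\in U\}
\]
is the intersection of $\cX$ with a rational polyhedron computable from $\sigma$.

We need the following functions of strings.
\begin{itemize}
\item If $\cY_{\sigma'}$ is nonempty and its frame lies in $\cY_\sigma$, let $\beta(\sigma,\sigma'):=0$ and let $M(\sigma,\sigma')$ be the matrix with columns $\xi(\sigma,v_i(\sigma'))$, $i=0,\dots,N$. Otherwise, let $\beta(\sigma,\sigma'):=1$ and $M(\sigma,\sigma'):=0$.
\item For a type $\tau'$, a cube $U$, a position $a$ and a value $c\in\{0,1\}$, let $G_{\tau',U,a,c}(\sigma):=0$ if $\cY_{\sigma,U}$ is empty or lies in a single cell of type $\tau'$ whose name has $c$ in position $a$. Otherwise, let this value be $1$.
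\end{itemize}
All of them are computable in polynomial time. For $G$, we find a point of $\cY_{\sigma,U}$, compute its cell of type $\tau'$, and test containment by optimizing each inequality of that cell. We apply Lemma~\ref{lem:lip} to each use of these functions below.

For each type $\tau$, we introduce bits $\lambda^\tau$, real variables $\xi^\tau\in\R^{N+1}$ and bits $\chi^\tau_U$, $U\in\cU$. Their intended values at $x$ are the name $\sigma$ of the cell of $x$, the coordinates $\xi(\sigma,x)$, and the indicator of one cube containing these coordinates. For all types $\tau,\tau'$, we add the constraints
\begin{subequations}\label{eq:list}
\begin{align}
&\lambda^{\tau_0}=\sigma_0,\qquad x=\sum_i\xi_i^{\tau_0}v_i(\sigma_0),\qquad\sum_i\xi_i^{\tau_0}=1,\label{eq:root}\\
&-2\le\xi_i^\tau\le2,\qquad\sum_U\chi_U^\tau=1,\qquad\chi_U^\tau\,\psi(\xi^\tau)\ge0\quad\text{for each facet inequality $\psi\ge0$ of $U$},\label{eq:cube}\\
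&\pm\big(\xi^\tau-\widehat M(\lambda^\tau,\lambda^{\tau'})\,\xi^{\tau'}\big)_i\le2\widehat\beta(\lambda^\tau,\lambda^{\tau'}),\label{eq:change}\\
&\chi_U^\tau\,[\lambda_a^{\tau'}\ne c]\le\widehat G_{\tau',U,a,c}(\lambda^\tau).\label{eq:force}
\end{align}
\end{subequations}
These hold at the intended values. In \eqref{eq:change}, the left-hand side vanishes if $\beta=0$, by uniqueness of barycentric coordinates, and it equals $\pm\xi_i^\tau$ if $\beta=1$. If the left-hand side of \eqref{eq:force} equals $1$, then $x$ itself shows that $G=1$.

Lemma~\ref{lem:lip} now gives a polynomial integer $L\ge1$ for which the following hold for all types, cubes and strings:
\begin{subequations}
\begin{align}
\pm\big(\xi^\tau-M(\sigma,\sigma')\xi^{\tau'}\big)_i&\preceq L\big(d(\lambda^\tau,\sigma)+d(\lambda^{\tau'},\sigma')\big)&&\text{if }\emptyset\ne\cY_{\sigma'}\subseteq\cY_\sigma,\label{eq:change2}\\
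\chi_U^\tau\,d(\lambda^{\tau'},\sigma')&\preceq L\,d(\lambda^\tau,\sigma)&&\text{if $\sigma'$ names a $\tau'$-cell containing $\cY_{\sigma,U}$},\label{eq:force2}\\
\chi_U^\tau&\preceq L\,d(\lambda^\tau,\sigma)&&\text{if }\cY_{\sigma,U}=\emptyset.\label{eq:empty}
\end{align}
\end{subequations}
For \eqref{eq:change2}, we use \eqref{eq:change} with $\beta(\sigma,\sigma')=0$, and bound $(\widehat M-M(\sigma,\sigma'))\xi^{\tau'}$ by \eqref{eq:product}. For \eqref{eq:force2}, we sum \eqref{eq:force} over $a$ with $c=\sigma_a'$. For \eqref{eq:empty}, we sum it over $c\in\{0,1\}$ for one $a$. In both sums, every function $G$ that occurs vanishes at $\sigma$.

With $L$ fixed, we finally apply Lemma~\ref{lem:compare} to each $\lambda^\tau$ with
\[
\eta:=\frac\rho{8BL|\cU|}.
\]
The set $\cQ$ is the projection of the level-$k$ relaxation of the resulting list, for a sufficiently large absolute constant $k$.

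\subsection{Proof of Proposition \ref{prop:exact}}\label{sec:proofexact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The system is computable in polynomial time and $\cX\subseteq\cQ$. Let $f$ be as in the statement. Choose $T_0>0$ with $f\le T_0$ on $\cX$, and let $T_j:=\rho^jT_0$. Let $j^*\le\infty$ be the supremum of the indices $j$ with $T_j\ge\min_\cX f$. For each integer $0\le j\le j^*$, choose a cell $\cY_j$, of type $\tau_j$ and name $\sigma_j$, that satisfies \eqref{eq:sandwich} with $T=T_j$. For $j=0$, we take the cell $\cX$ of type $\tau_0$. Since $C\rho\le1$, these cells are nested.

Let $d_j:=d(\lambda^{\tau_j},\sigma_j)$, and let $K_j,\bar K_j$ be the polynomials of Lemma~\ref{lem:compare} for $\lambda^{\tau_j}$ and $\sigma_j$. For $j=0$, we use $K_0:=1$ and $\bar K_0:=0$, which have the same properties because $d_0\preceq0$ by \eqref{eq:root}. Define
\[
f_j:=\sum_{i=0}^Nf\big(v_i(\sigma_j)\big)\,\xi_i^{\tau_j}.
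\]
The coefficients of $f_j$ lie in $[0,CT_j]$, so
\begin{equation}\label{eq:bounded}
\pm f_j\preceq BT_j.
\end{equation}
If $j^*$ is finite, we put $K_{j^*+1}:=0$, $\bar K_{j^*+1}:=1$ and $f_{j^*+1}:=0$.

We will show that the potential
\[
\Psi_j:=K_jf_j+\tfrac14T_j\bar K_j
\]
satisfies $\Psi_j\succeq\Psi_{j+1}$ for all $j\le j^*$. We start from the identity
\begin{equation}\label{eq:three}
K_jf_j-K_{j+1}f_{j+1}=K_j\bar K_{j+1}f_j+K_jK_{j+1}(f_j-f_{j+1})-\bar K_jK_{j+1}f_{j+1}
\end{equation}
and bound its three terms.

\emph{The first term.} As a linear function of $\xi^{\tau_j}$, $f_j$ varies by at most $(N+1)CT_j\rho/B=T_{j+1}/2$ on each cube. Write $\chi_U$ for $\chi_U^{\tau_j}$. There are two cases.
\begin{itemize}
\item If $f_j\ge T_{j+1}/2$ throughout $U$, then $\chi_U(f_j-T_{j+1}/2)\succeq0$ by \eqref{eq:cube} and Farkas' lemma.
\item Otherwise, $f_j\le T_{j+1}$ throughout $U$, so $f\le T_{j+1}$ on $\cY_{\sigma_j,U}$. This set therefore lies in $\cY_{j+1}$ if $j<j^*$, and is empty if $j=j^*$. By \eqref{eq:force2} and $\bar K_{j+1}\preceq d_{j+1}$, or by \eqref{eq:empty}, we get $\chi_U\bar K_{j+1}\preceq Ld_j$. Since $f_j-T_{j+1}/2\succeq-2BT_j$, it follows that
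\[
K_j\bar K_{j+1}\chi_U(f_j-T_{j+1}/2)\succeq-2BLT_jK_jd_j\succeq-2\eta BLT_j\bar K_j.
\]
\end{itemize}
We sum over all cubes and use $K_j\bar K_{j+1}\succeq\bar K_{j+1}-\bar K_j$. By the choice of $\eta$,
\begin{equation}\label{eq:t1}
K_j\bar K_{j+1}f_j\succeq\frac\rho2T_j(\bar K_{j+1}-\bar K_j)-\frac\rho4T_j\bar K_j.
\end{equation}

\emph{The second term.} Let $j<j^*$. The frame of $\cY_{j+1}$ lies in $\cY_j$ and $f$ is affine, so
\[
f_j-f_{j+1}=\sum_if\big(v_i(\sigma_j)\big)\big(\xi^{\tau_j}-M(\sigma_j,\sigma_{j+1})\xi^{\tau_{j+1}}\big)_i\succeq-BLT_j(d_j+d_{j+1})
\]
by \eqref{eq:change2}. Multiplying by $K_jK_{j+1}$ and using Lemma~\ref{lem:compare}, we obtain
\begin{equation}\label{eq:t2}
K_jK_{j+1}(f_j-f_{j+1})\succeq-\frac\rho8T_j(\bar K_j+\bar K_{j+1}).
\end{equation}
This also holds for $j=j^*$, when the left-hand side is zero.

\emph{The third term.} By \eqref{eq:bounded},
\begin{equation}\label{eq:t3}
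-\bar K_jK_{j+1}f_{j+1}\succeq-B\rho T_j\bar K_j.
\end{equation}

Substituting \eqref{eq:t1}--\eqref{eq:t3} into \eqref{eq:three} and using $(B+1)\rho=1/4$ gives
\[
K_jf_j-K_{j+1}f_{j+1}\succeq\frac38T_{j+1}\bar K_{j+1}-\Big(B+\frac78\Big)\rho T_j\bar K_j\succeq\frac14T_{j+1}\bar K_{j+1}-\frac14T_j\bar K_j.
\]
This proves $\Psi_j\succeq\Psi_{j+1}$, at a level that does not depend on $j$ or $f$.

By \eqref{eq:root}, we have $f\succeq f_0=\Psi_0$. If $j^*$ is finite, then $f\succeq\Psi_{j^*+1}=T_{j^*+1}/4>0$. Otherwise, $f\succeq\Psi_j\succeq-BT_j$ for every $j$. All of these inequalities hold on the same set $\cQ$, and $T_j\to0$. In both cases, $f\ge0$ on $\cQ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:normal}, we may assume that $\cS\cap\Z^N$ is the union of polynomially many sets $\cX=\cK\cap(r+p\Z^N)$. Fact~\ref{fact:KP} lets us discard the empty ones and provides the optimization algorithm required in Proposition~\ref{prop:exact}. If all are empty, we output an infeasible system.

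For each remaining $\cX$, Propositions~\ref{prop:cells} and \ref{prop:exact} give a system $E_\cX x+F_\cX y\ge h_\cX$ whose projection $\cQ_\cX$ contains $\cX$ and satisfies every inequality valid for $\cK\cap\Z^N$. Hence,
\[
\cX\subseteq\cQ_\cX\subseteq\conv(\cS\cap\Z^N),
\]
and the integer hull is the convex hull of the union of the $\cQ_\cX$. Following Balas \cite{Balas}, we describe it by
\[
x=\sum_\cX x^\cX,\qquad E_\cX x^\cX+F_\cX y^\cX\ge\mu_\cX h_\cX,\qquad\mu_\cX\ge0,\qquad\sum_\cX\mu_\cX=1.
\]
Here, $\mu_\cX=0$ forces $x^\cX=0$ because $\cQ_\cX$ is nonempty and bounded.
\end{proof}

\section{Applications}\label{sec:app}

We return to the intersection of balls in Section~\ref{sec:balls} and allow continuous variables in Section~\ref{sec:mixed}. The dimension $N$ remains fixed in both applications.

\subsection{Removing the Integrality Gap for an Intersection of Balls}\label{sec:balls}

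Let $\cS$ be an intersection of any number of balls with integral centers and radii. In \cite[Section 5]{Kocuk}, this set is replaced by a compact rational polyhedral set that contains $\cS$ and has the same integer points. Its integrality gap is at least that of $\cS$. Theorem~\ref{thm:main} gives a compact rational formulation with the same integer points and with gap zero for every linear objective.

For a single ball, we obtain the following bounds on the extension complexity $\mathrm{xc}$, the least number of inequalities in a linear extended formulation.

\begin{proposition}
Let $N\ge2$, and let $P_R:=\conv\{x\in\Z^N:\|x\|_2\le R\}$. Then, as $R\to\infty$,
\[
\Omega(\log R)\le\mathrm{xc}(P_R)\le(\log R)^{O(1)}.
\]
\end{proposition}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} to $\|x\|_2^2\le\lfloor R^2\rfloor$. For the lower bound, a projection of a polyhedron with $t$ inequalities has at most $2^t$ faces, whereas $P_R$ has $\Theta(R^{N(N-1)/(N+1)})$ vertices \cite{BL}.
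\end{proof}

A random polytope inscribed in a sphere with the same number of vertices needs $R^{\Omega(1)}$ inequalities \cite{KSZ}.

\subsection{Approximating Mixed-Integer Hulls}\label{sec:mixed}

Let $\cL:=\Z^n\times\R^{N-n}$. The set $\conv(\cS\cap\cL)$ need not be polyhedral, so in general it can only be approximated. Let $\cS_\epsilon$ be obtained by adding $\epsilon$ to the right-hand side of each inequality in \eqref{eq:S}, including the bounds $\pm x_i\le R$. Let $\Pi$ be the projection onto the first $n$ coordinates. The next result is a mixed-integer counterpart of the theorem of Ben-Tal and Nemirovski.

\begin{proposition}
Let $\epsilon=2^{-l}$ with $l\in\Z_{++}$. In time polynomial in $s$ and $l$, one can compute a rational linear extended formulation of a polytope $\cQ$ with
\[
\conv(\cS\cap\cL)\subseteq\cQ\subseteq\conv(\cS_\epsilon\cap\cL).
\]
Moreover, for some $l$ polynomial in $s$, we have $\Pi(\cQ)=\conv(\Pi(\cS)\cap\Z^n)$.
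\end{proposition}
\begin{proof}
All constraint functions are $2^{\poly}$-Lipschitz on $[-R-2,R+2]^N$. Hence, there is a power of two $\theta=\epsilon2^{-\poly}$ such that moving each coordinate by at most $\theta$ within this box changes each function by at most $\epsilon/2$. After scaling the continuous variables by $1/\theta$ and clearing denominators, Theorem~\ref{thm:main} gives a formulation of
\[
\cQ':=\conv\big(\cS_{\epsilon/2}\cap(\Z^n\times\theta\Z^{N-n})\big).
\]
Let $\cQ:=\cQ'+\{0\}^n\times[-\theta,\theta]^{N-n}$. Rounding the continuous coordinates of a point of $\cS\cap\cL$ gives a grid point of $\cS_{\epsilon/2}$, which proves the first inclusion. Moving the continuous coordinates of any such grid point by at most $\theta$ gives a point of $\cS_\epsilon\cap\cL$, which proves the second.

For the last assertion, let $u\in\Z^n\cap[-R,R]^n$ lie outside $\Pi(\cS)$. The set $\{t\in[0,1]:u\in\Pi(\cS_t)\}$ is compact and does not contain $0$. By quantifier elimination in a fixed number of variables \cite{BPR}, it is described by univariate integer polynomials of polynomial degree and coefficient length. If it is nonempty, its least element is a positive root of one of them, and so is at least $2^{-\poly}$ by Cauchy's bound. For smaller $\epsilon$, we therefore have $\Pi(\cS_\epsilon)\cap\Z^n=\Pi(\cS)\cap\Z^n$.
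\end{proof}

The last assertion extends Theorem~\ref{thm:main} to sets that have a representation \eqref{eq:S} with a fixed number of auxiliary continuous variables.

\subsection{Discussion and Future Work}

The assumption of fixed dimension cannot be dropped, even for one ellipsoid. The integer points of
\[
\sum_ex_e(x_e-1)+\sum_v\Big(\sum_{e\ni v}x_e-1\Big)^2\le0,
\]
where $e$ and $v$ range over the edges and vertices of a complete graph of even order, are the perfect matchings. Their convex hull has extension complexity exponential in the number of vertices \cite{Rothvoss}. Some boundedness assumption is also needed, since the integer hull of $\{x\in\R^2:x_2\ge x_1^2\}$ has infinitely many vertices.

Our result is structural. The exponent of the polynomial is very large, and we do not propose the formulation for computation. It would be interesting to know whether $O(\log R)$ inequalities suffice for the ball. We also do not treat linear matrix inequalities, for which our construction of disjoint caps does not apply, or an unbounded number of continuous variables. Proposition~\ref{prop:exact} makes no reference to the form of the constraints, so it applies to any other class for which suitable cells and an optimization algorithm can be found.

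\end{document}
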